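# Optimal Rates in the Extended Glivenko–Cantelli Theorem for Covariate-Dependent Regression Errors

Claude

*Autonomous unpublished manuscript*

*We study uniform estimation of the marginal error distribution function $G$ in nonparametric regression when the error has conditional mean zero but need not be independent of the covariate. The design density on $[0,1]^d$ is bounded away from zero and infinity, the errors are conditionally sub-Gaussian, and the regression function and $G$ lie in sufficiently large Hölder balls of orders $s$ and $\gamma$. We find the minimax exponent for all $s,\gamma,d$. It is always below $1/2$. The elementary bound on the residual empirical distribution function, in terms of the uniform regression error, has the optimal order if and only if $d/s\le\gamma\le s/d$. For $s\ge d/2$, except on one curve, we find the exact rate, logarithms included, and prove an almost sure converse at a fixed distribution. For uniform design on $[0,1]$, $s>1$ and a sufficiently large bound on the error density, a residual empirical distribution function attains the asymptotic minimax constant.*

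**Keywords** Error distribution; Glivenko–Cantelli theorem; Minimax rate; Nonparametric regression; Residuals.

**Mathematical Subject Classification** Primary 62G08; Secondary 62C20, 62G30, 60F15.

## 1. Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)\in[0,1]^d\times R$ such that

$$Y=m(X)+\varepsilon,\qquad E(\varepsilon|X)=0\quad a.s.\tag{1.1}$$

The function $m$ and the cumulative distribution function (cdf) $G$ of $\varepsilon$ are unknown. Write $G_n$ for the empirical cdf of the errors. Given an estimator $m_n$ of $m$, write $\hat G_n$ for the empirical cdf of the residuals $Y_i-m_n(X_i)$. Monotonicity gives

$$\|\hat G_n-G\|_\infty\le\|G_n-G\|_\infty+\sup_t\,[G(t+\|m_n-m\|_\infty)-G(t)].\tag{1.2}$$

An argument of this kind led Cheng et al. (2014) to their extended Glivenko–Cantelli theorem: for Nadaraya–Watson residuals with bandwidth $h_n$, and $\alpha<1/2$, one has $(nh_n)^\alpha\|\hat G_n-G\|_\infty\to0$ a.s. Their hypotheses concern only the uniform error of $m_n$ and the modulus of continuity of the marginal cdf $G$. They need neither independence of $\varepsilon$ and $X$ nor a conditional error density.

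When the error, or the standardized error, is independent of $X$ and has a smooth density, (1.2) is wasteful. The errors of $m_n$ average out, and the rate $n^{-1/2}$ is attainable for smooth $m$; see Akritas and Van Keilegom (2001), Müller et al. (2004a) and Neumeyer and Van Keilegom (2010). Less is known without independence. Müller et al. (2004b) treat smooth functionals of $G$. Devroye et al. (2012) and Györfi and Walk (2012) study consistency of error density estimators, and Bott et al. (2013) prove uniform consistency of empirical cdfs under small, arbitrarily dependent perturbations. We know of no minimax lower bound for $G$ in this model beyond the parametric one, and no improvement of (1.2) that uses only marginal smoothness.

This paper asks whether (1.2) is wasteful in the model (1.1) itself. To see why it might not be, take $X$ uniform on $[0,1]$ and $\varepsilon=\pm X$ with a fair sign. Then $G$ is uniform, but every error close to $t>0$ has its covariate close to $t$, so there is nothing to average over.

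Under the assumptions of Sec. 2, we show that (1.2) gives the best possible rate exactly in a wedge of smoothness parameters. A Lipschitz $m$ on $[0,1]$ with a bounded error density, the basic case of Cheng et al. (2014), is the tip of this wedge. Outside the wedge we construct better estimators and find the optimal exponent.

Several tools come from the theory of functional estimation. Band-limited smoothing and moment-matching priors are used by Lepski et al. (1999); see also Cai and Low (2011) and Han et al. (2020). Truncating products of multiresolution terms goes back to Kerkyacharian and Picard (1996) and Robins et al. (2008). Taylor expansions estimated from independent subsamples appear in Koltchinskii and Li (2023). Chen and Gao (2025) obtain slow rates for functionals carried by thin sets, a mechanism related to the example above. The cost of a rough design density is known in variance estimation; see Dobriban et al. (2026) and the work of Aronow and Lopatto discussed there.

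Limits are taken as $n\to\infty$, and $a_n\asymp b_n$ means that $a_n/b_n$ stays between two positive constants. Section 2 states the assumptions and results, and Sec. 3 proves them.

## 2. Basic Assumptions and Main Results

For $a>0$, let $[f]_a$ be the Hölder constant, with exponent $a-\lceil a\rceil+1$, of the derivatives of $f$ of order $\lceil a\rceil-1$. The norm $\|f\|_{C^a}$ adds to it the suprema of all derivatives of order less than $a$, including order zero. Let $\mathcal P=\mathcal P(s,\gamma,M)$ consist of the laws of $(X,Y)$ in (1.1) for which

$$X\text{ has a density with values in }[1/M,M],\tag{2.1}$$

$$\|m\|_{C^s}\le M,\qquad\|G\|_{C^\gamma}\le M,\tag{2.2}$$

$$E(e^{\lambda\varepsilon}|X)\le e^{M\lambda^2}\quad a.s.,\quad\lambda\in R.\tag{2.3}$$

Thus $\gamma=1$ corresponds to a bounded error density. Throughout, $M$ exceeds a constant depending only on $(s,\gamma,d)$. The minimax risk is

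$$\mathcal R_n:=\inf_{\tilde G_n}\sup_{P\in\mathcal P}E\|\tilde G_n-G\|_\infty .$$

Define

$$\ell:=\log n,\qquad\tau:=\frac ds,\qquad\beta_n:=\Big(\frac\ell n\Big)^{1/(2+\tau)},\qquad\gamma_\infty:=\frac{1+2\tau}{2+\tau}.$$

Here $\beta_n$ is the optimal uniform rate for $m$ (Stone, 1982), so (1.2) yields the rate $\beta_n^{\gamma\wedge1}$. For integers $k\ge1$ put

$$e_k:=\frac1k+\Big(1+\frac{\gamma-1}k\Big)\Big(2+\tau-\frac\tau k\Big)=2+\tau+\frac{(2+\tau)(\gamma-\gamma_\infty)}k-\frac{\tau(\gamma-1)}{k^2}.\tag{2.4}$$

The following four regions partition the parameter space.

| Region | Condition | $r_n$ |
|---|---|---|
| I | $\tau\le\gamma\le1/\tau$ | $\beta_n^{\gamma\wedge1}$ |
| II | $\gamma<\min(\tau,\gamma_\infty)$ | $(\beta_n/\ell)^\gamma$ |
| III | $\gamma>\max(1/\tau,\gamma_\infty)$ | $(\ell^{1/k_*}/n)^{\gamma/e_{k_*}}$ |
| IV | $\tau>1,\ \gamma=\gamma_\infty$ | $(\beta_n/\ell)^\gamma$ |

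In region III we have $\gamma>1$, and (2.4) shows that $e_k$ attains a maximum larger than $2+\tau$. The integer $k_*$ is the smallest maximizer. Consequently, for each fixed $k$ and large $n$,

$$(n\,r_n^{e_k/\gamma})^k\ge\ell,\qquad\text{with equality for }k=k_*.\tag{2.5}$$

Moreover,

$$k(k+1)(e_k-e_{k+1})=(\gamma-1)\Big(2+\tau-\frac{\tau(2k+1)}{k(k+1)}\Big)-(\tau-1),\tag{2.6}$$

so $k_*=1$ when $\tau\le1$.

Define $\rho$ by $r_n=n^{-\rho+o(1)}$. In every region $\rho<1/2$; in region III this follows from $e_1=2\gamma+1$. The condition $\rho<s/d$ below is therefore automatic when $s\ge d/2$.

**Theorem 2.1.** *Consider the class $\mathcal P$ defined by (2.1)–(2.3).*

*(a) In regions I, II and III, if $\rho<s/d$, then $\mathcal R_n\asymp r_n$.*

*(b) For all $s,\gamma>0$ and $d\ge1$, $\ \mathcal R_n=n^{-\min(\rho,\,s/d)+o(1)}$.*

A Glivenko–Cantelli theorem concerns one fixed law, whereas a minimax bound lets the law change with $n$. The next result shows that fixing the law does not help.

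**Theorem 2.2.** *Assume the conditions of Theorem 2.1(a).*

*(a) There are estimators $\tilde G_n$ such that $\|\tilde G_n-G\|_\infty=O(r_n)$ a.s. for every $P\in\mathcal P$. In region I, a residual empirical cdf has this property.*

*(b) Let $A_n>0$ and $\limsup A_nr_n=\infty$. For every sequence of estimators $\tilde G_n$ there is a single $P\in\mathcal P$, with uniform design, such that*

$$\limsup A_n\|\tilde G_n-G\|_\infty=\infty\quad a.s.$$

**Note 1.** Take $d=s=\gamma=1$ and $h_n=(\ell/n)^{1/3}$, the largest bandwidth allowed by Cheng et al. (2014). Then $r_n=(\ell/n)^{1/3}$ and $(nh_n)^{1/2}r_n\to\infty$. Their theorem therefore cannot be extended to $\alpha=1/2$ on this class, whatever estimator is used.

**Note 2.** We have $\mathcal R_n\asymp\beta_n^{\gamma\wedge1}$ if and only if $d/s\le\gamma\le s/d$. Outside region I, if $\gamma\le1$, Theorem 2.1(a) gains the factor $\ell^{-\gamma}$. If $\gamma>1$, Theorem 2.1(b) gains a power of $n$; in region III, use $e_k\le\gamma(2+\tau)-(\gamma\tau-1)/k$.

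Inequality (1.2) can even give the best constant. Let $\mathcal Q$ consist of the laws with $X$ uniform on $[0,1]$, $[m]_s\le L$, $E(e^{\lambda\varepsilon}|X)\le e^{\sigma^2\lambda^2/2}$ for all $\lambda$, and an error density bounded by $B$. Call $\psi:R\to R$ admissible if $[\psi]_s\le1$ and $\psi(0)=1$. Put

$$\mathcal E_s:=\inf_{\psi\text{ admissible}}\int\psi^2,\qquad C_*:=\Big(\frac{2\sigma^2L^{1/s}}{(2s+1)\mathcal E_s}\Big)^{s/(2s+1)}.$$

This is the constant of Korostelev (1993) and Donoho (1994) for uniform estimation of $m$ in Gaussian noise.

**Theorem 2.3.** *If $d=1$, $s>1$ and $B>(2\pi\sigma^2)^{-1/2}$, then*

$$\beta_n^{-1}\inf_{\tilde G_n}\sup_{P\in\mathcal Q}E\|\tilde G_n-G\|_\infty\to BC_*,$$

*and the limit is attained by the residual empirical cdf of a suitable regression estimator.*

## 3. Proofs

Below, $n$ is large, and $c,C$ are positive constants that may change from line to line. Unless indicated, they depend only on the parameters of the class. We use two classical inequalities: that of Dvoretzky, Kiefer and Wolfowitz (see Massart, 1990), and that of Fano.

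**Lemma 3.1.** *(a) For $x>0$, $P(\|G_n-G\|_\infty>x)\le2e^{-2nx^2}$.*

*(b) Let $j$ be uniform on $\{1,\dots,J\}$ and let the data have law $\mathbb P_j$. For any law $\mathbb P_0$, no rule identifies $j$ with probability greater than $\{\max_jKL(\mathbb P_j,\mathbb P_0)+\log2\}/\log J$, where $KL$ is the Kullback–Leibler divergence.*

**Polynomial fits.** Fix a small $\eta>0$. Level $j\ge0$ is the dyadic partition of $[0,1]^d$ into cubes of volume $v_j=v_02^{-dj}$, where $v_0\asymp\beta_n^\tau$. Thus $nv_0\asymp\ell/\beta_n^2$. We use the levels $0,\dots,\bar j$, where $\bar j$ is the last one with $v_j\ge n^{\eta-1}$.

The level-$j$ fit from a subsample of size $n_1\ge n/\ell^2$ is, on each cube, the least squares polynomial of degree less than $s$. By Bernstein's inequality, with probability at least $1-\exp(-n^{\eta/2})$, every cube contains at most $Cn_1v_j$ points, and its Gram matrix of rescaled monomials has eigenvalues at least $cn_1v_j$. The fit is then $\sum_iw_i(x)Y_i$, where only points in the cube of $x$ contribute. Since it reproduces polynomials,

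$$|w_i(x)|\le\frac C{n_1v_j},\qquad\Big|\sum_iw_i(x)m(X_i)-m(x)\Big|\le Cv_j^{1/\tau}.\tag{3.1}$$

Let $\hat m$ be the level-0 fit from the first $n':=\lfloor n/3\rfloor$ observations. Apply (2.3) and a union bound to its coefficients. With probability at least $1-n^{-3}$,

$$\|\hat m-m\|_\infty\le C\beta_n.\tag{3.2}$$

**The estimator in regions II–IV.** Choose a resolution $b$ and an order $K$, and write $\theta:=\beta_n/b$.

* In regions II and IV, take $b=\beta_n/(\epsilon\ell)$ and $K=\lceil\ell\rceil$, with a small constant $\epsilon>0$ chosen later.
* In region III, take $b=r_n^{1/\gamma}$. Then $\theta\le n^{-c}$, and we fix $K$ so that $\theta^{K+1}\le1/n$.

Put $\omega:=(b+\beta_n)^{\gamma\wedge1}$. Then

$$v_0\le n^{-c}\omega.\tag{3.3}$$

In regions II and IV this holds because $\gamma<\tau$. In region III it holds because $b\ge n^{-1/(2\gamma+1)}$ and $\gamma\tau>1$.

Let $\Psi(-\infty)=0$, and let $\Psi'$ have a smooth, real, even Fourier transform that is supported in $[-1,1]$ and equals one near zero. Then $\Psi'$ has integral one and vanishing moments of all positive orders. Also $|\Psi^{(k)}(y)|\le C^k/(1+y^2)$ for $k\ge1$. For $i$ among the second $n'$ observations, define

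$$a_{k,i}(t):=\frac1{n'k!\,b^k}\Psi^{(k)}\Big(\frac{t-Y_i+\hat m(X_i)}b\Big).$$

Until the end of Lemma 3.3, sums over $i$ and the cdf $G_n$ refer to this second subsample.

For each $1\le k\le K$, divide the last third of the sample into $k$ groups of size $\lfloor n'/k\rfloor$. Suppressing $k$, let $\hat m_{r,j}$ be the level-$j$ fit from group $r$. Set $\hat m_{r,-1}:=\hat m$ and $D_{r,j}:=\hat m_{r,j}-\hat m_{r,j-1}$. For sets $\Lambda_k\subset\{0,\dots,\bar j\}^k$ specified below, put

$$G_n^*(t):=\sum_ia_{0,i}(t)+\sum_{k=1}^K\sum_{\mathbf j\in\Lambda_k}\sum_ia_{k,i}(t)\prod_{r=1}^kD_{r,j_r}(X_i).\tag{3.4}$$

Take a grid of mesh $n^{-1/(\gamma\wedge1)}$ in $[-n,n]$. The estimator $\tilde G_n(t)$ is the value of $G_n^*$ at the nearest grid point, truncated to $[0,1]$. By (2.2) and (2.3), discretization costs $O(1/n)$.

Let $\mathcal F$ be generated by the first two subsamples and all covariates. Let $\Omega\in\mathcal F$ be the event that all the design bounds above hold, that (3.2) holds, and that $\|G_n-G\|_\infty\le C\sqrt{\ell/n}$. Then $P(\Omega^c)=O(n^{-3})$. We work on $\Omega$.

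An interval of length $b$ contains at most $Cn\omega$ of the residuals $Y_i-\hat m(X_i)$. Hence, for $k\ge1$ and every cube $Q$ of level at most $\bar j$,

$$\sum_i|a_{k,i}(t)|\le\frac{C^k\omega}{k!\,b^k},\qquad\sum_{i:X_i\in Q}|a_{k,i}(t)|\le\frac{C^k|Q|}{k!\,b^k}.\tag{3.5}$$

Write $D_{r,j}=\mu_{r,j}+\xi_{r,j}$, where $\mu_{r,j}=E(D_{r,j}|\mathcal F)$. With $\delta_n:=n^{-(1-\eta)/\tau}$, (3.1) and (3.2) give

$$|\mu_{r,j}|\le C\beta_n2^{-sj},\qquad\Big|\sum_{j\le\bar j}\mu_{r,j}-(m-\hat m)\Big|\le C\delta_n.$$

The average $n'^{-1}\sum_i\Psi((t-\varepsilon_i)/b)$ is within $C(b^\gamma+\sqrt{\ell/n})$ of $G(t)$. Expand it to order $K$ in $(m-\hat m)(X_i)$. Replace $(m-\hat m)^k$ by $\prod_r\sum_j\mu_{r,j}$, at a cost of at most $C^k\beta_n^{k-1}\delta_n$. With $|\mathbf j|:=\sum_rj_r$, (3.5) yields

$$\begin{aligned}|E(G_n^*(t)|\mathcal F)-G(t)|\le{}&C\big(b^\gamma+\sqrt{\ell/n}\big)+\frac{(C\theta)^{K+1}}{(K+1)!}+\frac{C\omega\delta_n}be^{C\theta}\\&+\omega\sum_{k=1}^K\frac{(C\theta)^k}{k!}\sum_{\mathbf j\notin\Lambda_k}2^{-s|\mathbf j|}.\end{aligned}\tag{3.6}$$

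The next lemma controls the random part. It loses only one factor $\sqrt\ell$, whatever the number of factors in the product. Put $\sigma_j^2:=k/(nv_j)$.

**Lemma 3.2.** *Fix $A>0$. Let $c_i$ be $\mathcal F$-measurable, with $\sum_i|c_i|\le\omega$ and $c(Q):=\sum_{X_i\in Q}|c_i|\le|Q|$ for all cubes of level at most $\bar j$. For $\emptyset\ne S\subset\{1,\dots,k\}$, with conditional probability at least $1-n^{-A}$,*

$$\Big|\sum_ic_i\prod_{r\in S}\xi_{r,j_r}(X_i)\Big|\le C_A^k\Big(\ell\omega\min_{r\in S}v_{j_r}\Big)^{1/2}\prod_{r\in S}\sigma_{j_r}.$$

*For $k=1$, the bound for $\xi_{1,\bar j}$ also holds for $\sum_j\xi_{1,j}$.*

**Proof.** We condition on $\mathcal F$. The variable $\xi_{r,j}(x)$ is a linear form in the errors of group $r$ whose covariates lie in the cube of level $(j-1)_+$ containing $x$. It has at most $Cnv_j/k$ coefficients, each bounded by $Ck/(nv_j)$. Only this property is used, and the telescoping sum $\sum_j\xi_{1,j}$ has it with $j=\bar j$.

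Choose $r_0\in S$ for which $j:=j_{r_0}$ is largest, and set $H(x):=\prod_{r\in S\setminus\{r_0\}}|\xi_{r,j_r}(x)|/\sigma_{j_r}$. Given the other groups, the sum in the lemma is a linear form in the errors of group $r_0$. Its squared coefficients sum to at most $CV\prod_{r\in S}\sigma_{j_r}^2$, where

$$V:=\sum_{Q\text{ of level }(j-1)_+}\Big(\sum_{X_i\in Q}|c_i|H(X_i)\Big)^2.$$

Independence and (2.3) give $\|H(x)\|_{L^{2p}}\le C_p^k$ for each fixed $p\ge2$. The contributions to $V$ of distinct level-0 cubes $Q_0$ are independent. By Minkowski's inequality, their $L^p$ norms are at most $C_p^kv_jc(Q_0)$. Thus $EV\le C^kv_j\omega$, and the Marcinkiewicz–Zygmund inequality gives

$$\|V-EV\|_{L^p}\le C_p^kv_j\Big(\sum_{Q_0}c(Q_0)^2\Big)^{1/2}\le C_p^kv_j(v_0\omega)^{1/2}.$$

By (3.3) and Markov's inequality with $p$ large, $V\le C_A^kv_j\omega$ except with probability $n^{-A}/2$. The sub-Gaussian tail bound for the linear form completes the proof. □

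**Lemma 3.3.** *Under the conditions of Theorem 2.1(a), there is an estimator with values in $[0,1]$ such that*

$$\sup_{P\in\mathcal P}P(\|\tilde G_n-G\|_\infty>Cr_n)\le n^{-2}.$$

*For arbitrary $s,\gamma,d$ and $\alpha<\min(\rho,1/\tau)$, the same holds with $n^{-\alpha}$ in place of $Cr_n$.*

**Proof.** In region I, use the residual empirical cdf of $\hat m$, and apply (1.2), (3.2) and Lemma 3.1(a).

Elsewhere use (3.4), and expand each product $\prod_r(\mu_{r,j_r}+\xi_{r,j_r})$. The random terms are indexed by $(k,\mathbf j,S)$, where $S\ne\emptyset$ is the set of $\xi$ factors. For the sets $\Lambda_k$ below, their number is polynomial in $n$. By (3.5) and Lemma 3.2, with conditional probability at least $1-n^{-3}$, every such term is bounded at every grid point by

$$\frac{C^k}{k!}\,\theta^{k-|S|}\Big(\ell\omega\min_{r\in S}v_{j_r}\prod_{r\in S}\frac k{nv_{j_r}b^2}\Big)^{1/2}.\tag{3.7}$$

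*Regions II and IV.* Put $\kappa:=(\tau-\gamma)/(2+\tau)$ if $\gamma\le1$, and $\kappa:=\gamma_\infty-\gamma$ otherwise. Then $\kappa>0$ in region II and $\kappa=0$ in region IV. Take

$$\Lambda_k:=\{\mathbf j:|\mathbf j|\le T\},\qquad2^{-sT}:=\beta_n^{(\gamma-1)_++\kappa}.$$

There are at most $2^{T+k}$ such indices. Summing geometric series gives

$$\sum_{|\mathbf j|>T}2^{-s|\mathbf j|}\le C_\eta^k2^{-(1-\eta)sT},\qquad\sum_{|\mathbf j|\le T}2^{d|\mathbf j|/2}\le C_\eta^k2^{(1+\eta)dT/2}.$$

Since $k\le2\ell$, (3.7) is at most $(C\theta)^k(\ell\omega v_0)^{1/2}2^{d|\mathbf j|/2}/k!$.

None of these constants depends on $\epsilon$, and $\theta=\epsilon\ell$. Choose $\epsilon$ so small that the factors $\exp(CC_\eta\theta)$ from summing over $k$ and $S$ are at most $n^\eta$, and that $(C\theta)^{K+1}/(K+1)!\le1/n$. The definition of $\kappa$ gives

$$(\gamma\wedge1)+\tau-\tau\{(\gamma-1)_++\kappa\}=2(\gamma+\kappa).$$

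Hence the last term of (3.6) and the total random part are both at most $\beta_n^{\gamma+\kappa}n^{C\eta}$. Altogether,

$$\|\tilde G_n-G\|_\infty\le C_\eta r_n+n^{C\eta}\big(\beta_n^{\gamma+\kappa}+\beta_n^{(\gamma\wedge1)-1}n^{-1/\tau}\big).$$

Taking $\eta$ small proves both assertions in these regions. When $\gamma\le1$, we use here that $n^{-1/\tau}\le n^{-c}\beta_n$.

*Region III.* Now $K$ is fixed and $\omega\asymp b$. Let $\Lambda_1$ contain all levels. By the last sentence of Lemma 3.2 and by (2.5), the whole random part of order one is at most $C\sqrt{\ell/(nb)}\le Cb^\gamma$.

Put $x_j:=v_j^{1/\tau}/b=x_02^{-sj}$, so that $x_0\asymp\theta$. For a vector $\mathbf j$ of any length $\nu$, define

$$p(\mathbf j):=\prod_rx_{j_r},\qquad q(\mathbf j):=2^{-s(\max_rj_r-|\mathbf j|/\nu)}\le1.$$

Then $\min_rx_{j_r}=p(\mathbf j)^{1/\nu}q(\mathbf j)$. For $k\ge2$ take

$$\Lambda_k:=\{\mathbf j:p(\mathbf j)\ge b^{\gamma-1}\max(q(\mathbf j)^{1/2},\ell^{-k})\}.$$

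Let $\nu=|S|$ and $\mathbf j_S=(j_r)_{r\in S}$. Substituting $v_j=(bx_j)^\tau$ and using (2.4), we bound the square of (3.7) by

$$C\theta^{2(k-\nu)}b^{2\gamma}\,\frac\ell{(nb^{e_\nu})^\nu}\Big(\frac{b^{\gamma-1}}{p(\mathbf j_S)}\Big)^{\tau(1-1/\nu)}q(\mathbf j_S)^\tau.\tag{3.8}$$

The fraction containing $\ell$ is at most one, by (2.5). If $\nu<k$, then $p(\mathbf j_S)\ge p(\mathbf j)/x_0\ge b^{\gamma-1}$. These $O(\ell^K)$ terms therefore contribute $O(\ell^K\theta b^\gamma)=o(b^\gamma)$.

For $\nu=k$, divide the indices into chains $\mathbf j^0+i(1,\dots,1)$, $i\ge0$, with $\min_rj_r^0=0$. Along a chain, $q$ is constant and $p$ decreases geometrically. By (3.8), the retained indices of a chain contribute at most $Cb^\gamma q^{\tau/4}$ to the random part.

An omitted index contributes at most $Cb\,p(\mathbf j)$ to (3.6). Those in a chain with $p<b^{\gamma-1}q^{1/2}$ thus contribute at most $Cb^\gamma q^{1/2}$. Both bounds are summable over chains, because $q(\mathbf j^0)\le2^{-s\max_rj^0_r/k}$. The other omitted indices number $O(\ell^k)$ and have $p<b^{\gamma-1}\ell^{-k}$, so they contribute $O(b^\gamma)$.

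We conclude that $\|\tilde G_n-G\|_\infty\le C(r_n+\delta_n)$. It remains to take $\eta$ small. □

We turn to lower bounds. The main one is proved inside an arbitrary cube, so that it can be used for many sample sizes at once.

**Lemma 3.4.** *Let $X$ be uniform, let $D\subset[0,1]^d$ be a cube, and let $\epsilon>0$. There is $c_{D,\epsilon}>0$ such that, for all large $n$, some prior on the conditional laws of $Y$ given $X=x\in D$ has the following properties.*

*(i) For each law drawn, $m$ vanishes near the boundary of $D$, $\|m\|_{C^s}\le C$, (2.3) holds with constant $C$, and $G^D(t):=P(\varepsilon\le t,X\in D)$ satisfies $\|G^D\|_{C^\gamma}\le C|D|$. Here $C$ depends only on $(s,\gamma,d)$.*

*(ii) For any fixed conditional laws outside $D$ and any estimator, the prior-averaged probability that $\|\tilde G_n-G\|_\infty\ge c_{D,\epsilon}r_n$ is at least $1-\epsilon$.*

**Proof.** *Step 1: parameters.* Fix a smooth even density $\phi$ supported in $[-1,1]$, with $\phi(0)>0$, cdf $\Phi$ and variance $\varsigma^2$. Fix a smooth $\chi:(0,1)^d\to[0,1]$ of compact support that equals one on a set of volume at least $0.9$. Let $\chi_Q$ be its rescaling to a cube $Q$. Put $c_0:=c|D|$ with $c$ small, and let $a\in(0,1)$ be chosen later. Define new parameters as follows.

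* In regions I and III, take $k=1$ and $k=k_*$, respectively, and
$$b=ar_n^{1/\gamma},\qquad u=b^{1+(\gamma-1)_+/k},\qquad\omega=c_0b^{\gamma\wedge1}.$$
* In regions II and IV, take
$$k=\lceil\ell\rceil,\qquad u=a\beta_n,\qquad b=u/(6k),\qquad\omega=c_0b^\gamma.$$

In all cases $b^\gamma\asymp r_n$.

We need laws $\pi_0,\pi_1$ on $[-1,1]$ with equal moments of orders less than $k$, and with $\pi_0$ centered. For $k=1$, use the point masses at $0$ and $1$. For fixed $k\ge2$, use the densities $(1\mp L_k)/2$, where $L_k$ is the Legendre polynomial.

In regions II and IV, consider the odd function $f(z)=\Phi(6kz)-1/2$. A polynomial of degree less than $k$ within $1/4$ of $f$ on $[-1,1]$ would increase by at least $1/2$ across $[-1/(6k),1/(6k)]$. Bernstein's polynomial inequality bounds its derivative there by $k$, so no such polynomial exists. By the Hahn–Banach theorem, some signed measure $\nu$ of total variation one annihilates these polynomials and has $\int f\,d\nu\ge1/4$. Let $\pi_1$ be the sum of $\nu^+$ and the reflection of $\nu^-$, and let $\pi_0$ be the reflection of $\pi_1$. These laws have the required moments, and

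$$\int\Phi(6kz)\,(\pi_1-\pi_0)(dz)\ge1/2.\tag{3.9}$$

Partition $D$ into equal cubes of volume $v\in[u^\tau,2^du^\tau]$. Put

$$N:=\lceil2\omega/v\rceil,\qquad p:=\omega/(Nv)\le1/2,\qquad\lambda:=nvu^2.$$

In region I, $N=1$ and $\lambda\le Ca\ell$. In regions II and IV, $n^c\le N\le n$ and $\lambda\le Ca\ell$. In region III, $b/v\ge n^c$: this is clear if $\tau>1$, and otherwise it follows from $k_*=1$ and $\gamma\tau>1$. Hence (2.4) and (2.5) give, in region III,

$$N\lambda^k\le C(nb^{e_k})^k\le Ca\ell,\qquad\lambda\to0.\tag{3.10}$$

*Step 2: the laws.* Take $J=\lfloor n^{\eta}\rfloor$, where $\eta>0$ does not depend on $a$ and $J(u+b+\omega+v)\to0$. Choose disjoint blocks $\mathcal B_1,\dots,\mathcal B_J$ of $N$ cubes each. Their total volume $V$ tends to zero. For $\zeta_Q\in[-1,1]$, let $m_\zeta:=u\sum_Q\zeta_Q\chi_Q$, summed over the cubes in the blocks.

Put $t_j:=3+j/J$ and $z_j:=pt_j/(1-p)$. For $x\in\mathcal B_j$, give $Y$ the conditional density

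$$\frac pb\,\phi\Big(\frac{y-t_j}b\Big)+\phi(y+z_j)\Big\{1-p+\frac{m_\zeta(x)(y+z_j)}{\varsigma^2}\Big\}.\tag{3.11}$$

Its mean is $m_\zeta(x)$. The narrow component does not depend on $\zeta$, so it reveals nothing about $\zeta$, although its position on the error scale moves with $\zeta$.

Define

$$F_z(y):=\int_{(0,1)^d}\Phi\Big(y+\frac ubz\chi(x)\Big)dx,\qquad\bar F:=\int F_z\,\pi_0(dz),$$

$$H(t):=\omega\sum_j\bar F\Big(\frac{t-t_j}b\Big),\qquad W_j:=\frac1N\sum_{Q\subset\mathcal B_j}F_{\zeta_Q}-\bar F.$$

On the rest of $D$, give $Y$ the standard normal density $\varphi$ if $\gamma\le1$. If $\gamma>1$, use instead

$$\frac{(|D|-V+J\omega)\varphi(y-\mu)-H'(y)}{|D|-V},$$

where $\mu\to0$ makes the mean zero. This is a density for small $c$, since $H'$ is supported in $[2,5]$ and bounded by $c_0\|\phi\|_\infty$.

The assertions in (i) about $m$ and (2.3) now hold. Moreover,

$$G^D_\zeta(t)=U(t)+T_\zeta(t)+\omega\sum_jW_j\Big(\frac{t-t_j}b\Big).\tag{3.12}$$

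Here $T_\zeta$ comes from the second component of (3.11). Its $C^\gamma$ norm is $O(V)$, and it equals $(1-p)V$ for $t\ge2$. The terms of the last sum have disjoint supports.

The function $U$ is $H$ plus the contribution of the rest of $D$. It does not depend on $\zeta$, and $\|U\|_{C^\gamma}\le C|D|$. Indeed, for $\gamma>1$ it is a multiple of a normal cdf. For $\gamma\le1$, the increment of $H$ over an interval of length $\delta$ is at most $C\omega\min(\delta/b,\,2+J\delta)$.

*Step 3: separation.* For $0\le j\le J$, let $\Pi_j$ make the $\zeta_Q$ independent, with law $\pi_1$ in $\mathcal B_j$ and $\pi_0$ elsewhere, where $\mathcal B_0=\emptyset$. We claim that there are $y_0\in[-1,1]$, $c_1>0$ and sets $E_1,\dots,E_J$ with $\min_j\Pi_j(E_j)\to1$, such that on $E_j$

$$\omega|W_j(y_0)|\ge2c_1c_0b^\gamma,\qquad\omega|W_i(y_0)|\le c_1c_0b^\gamma\quad(i\ne j),\tag{3.13}$$

$$\omega\|W_i^{(r)}\|_\infty\le Cc_0b^\gamma\qquad(1\le i\le J,\ 0\le r\le\lceil\gamma\rceil).\tag{3.14}$$

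If $k=1$, then $W_i=0$ for $i\ne j$ and $W_j=F_1-F_0$. Since $\omega u/b=c_0b^\gamma$, the claim holds with $y_0=0$.

In regions II and IV, (3.14) always holds. By (3.9), $W_j(0)$ has mean at least $0.45-0.1$, while the other $W_i(0)$ are centered. Hoeffding's inequality and $N\ge n^c$ give (3.13).

In region III with $k\ge2$, we have $u/b\to0$ and, uniformly in $y$,

$$W_i^{(r)}(y)=\sum_{h=1}^k\frac{(u/b)^h}{h!}\Phi^{(r+h)}(y)\Big(\int\chi^h\Big)\Big\{\frac1N\sum_{Q\subset\mathcal B_i}\zeta_Q^h-\int z^h\pi_0(dz)\Big\}+O\big((u/b)^{k+1}\big).$$

With probability tending to one, all the braces are within $C\sqrt{\ell/N}$ of their means. These means vanish except when $i=j$ and $h=k$. The fluctuations are negligible against $(u/b)^k=b^{\gamma-1}$, because (2.5) and (3.10) give

$$\frac{(u/b)^2\ell/N}{b^{2\gamma-2}}=O\Big(\frac{\lambda\ell}{nb^{2\gamma+1}}\Big)=O(\lambda)\to0.$$

Any $y_0$ with $\Phi^{(k)}(y_0)\ne0$ now proves the claim.

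By (3.14), the $r$th derivative of the last term of (3.12) is at most $Cc_0b^{\gamma-r}$. Its $C^\gamma$ norm is therefore at most $Cc_0$, which proves (i) on each $E_j$. By (3.13), the cdfs arising from distinct sets $E_j$ are at least $c_1c_0b^\gamma$ apart.

*Step 4: information.* Let $\mathbb P_j$ be the law of the sample averaged over $\Pi_j$. The likelihood ratio of one observation against $\zeta=0$ is $1+m_\zeta(X)Z$, where $Z$ is bounded and conditionally centered under $\zeta=0$. For $k=1$ this gives $KL(\mathbb P_j,\mathbb P_0)\le CN\lambda\le Ca\ell$.

For $k\ge2$, condition on the covariates, so that the cubes are independent. For a cube $Q$ containing $n_Q$ points, the two mixture likelihoods are

$$\mathcal L_i=\int\prod_{X_r\in Q}\{1+uz\chi_Q(X_r)Z_r\}\,\pi_i(dz),\qquad i=0,1.$$

Jensen's inequality, the bound $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and the centering of $\pi_0$ give $\mathcal L_0\ge e^{-Cn_Qu^2}$. Distinct products of the $Z_r$ are orthogonal under $\zeta=0$, and those with fewer than $k$ factors cancel in $\mathcal L_1-\mathcal L_0$. The chi-square divergence for this cube is thus at most

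$$4e^{Cn_Qu^2}\sum_{h\ge k}\binom{n_Q}h(Cu^2)^h.$$

Since $n_Q$ is binomial, $E\binom{n_Q}hx^{n_Q}\le(nvx)^he^{nv(x-1)}/h!$ for $x\ge1$. Summing over the cubes of $\mathcal B_j$ gives

$$KL(\mathbb P_j,\mathbb P_0)\le4Ne^{C\lambda}(C\lambda)^k/k!.$$

In region III this is at most $Ca\ell$, by (3.10). In regions II and IV it is at most $4n(Cae^{Ca})^k$, which tends to zero for small $a$.

Choose $a$ so small that, by Lemma 3.1(b), no rule identifies $j$ with probability above $\epsilon/2$. An estimator with error below $c_1c_0b^\gamma/2$ identifies $j$ whenever $\zeta\in E_j$. The required prior draws $j$ uniformly and then draws $\zeta$ from $\Pi_j(\cdot\,|E_j)$. □

**Lemma 3.5.** *For every $\eta>0$, $\ \mathcal R_n\ge c_\eta n^{-(1+\eta)/\tau}$.*

**Proof.** Partition $[0,1]^d$ into an even number of cubes of volume $v\asymp n^{-1-\eta}$, arranged in pairs $(Q,Q')$. Put $u=v^{1/\tau}$ and $\phi^*(y)=\{\phi(y-4)+\phi(y+4)\}/2$. For $\zeta_Q\in[-1,1]$, give $(X,Y)$ the joint density

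$$\tfrac12\phi(y)\{1+u\chi_Q(x)y/\varsigma^2\}+\tfrac12(1\pm\zeta_Q)\phi^*(y),$$

with the plus sign on $Q$ and the minus sign on $Q'$. The design density is $1\pm\zeta_Q/2$, and $m=\sum_Qu\chi_Q/(2+\zeta_Q)$. All these laws belong to $\mathcal P$. A Taylor expansion gives, with $C_n$ independent of $\zeta$,

$$G(0)=C_n+\tfrac12\phi(0)\,uv\Big(\int\chi\Big)\sum_Q\frac1{2+\zeta_Q}+O(u^2).$$

Fix an integer $k>1+1/\eta$. Draw the $\zeta_Q$ independently, either all from $(1+L_k)/2$ or all from $(1-L_k)/2$. By Rodrigues' formula, $\int_{-1}^1L_k(z)(2+z)^{-1}dz\ne0$. Hence $G(0)$ concentrates, to within $o_P(u)$, at two values at least $c_\eta u$ apart.

Each pair has probability $2v$, whatever $\zeta$ is. Given the allocation of observations to pairs, the density of fewer than $k$ observations in one pair is a polynomial in $\zeta_Q$ of degree less than $k$. Its two prior averages agree. The total variation distance between the two mixtures is therefore at most the probability that some pair receives $k$ or more points. This is at most $v^{-1}(2nv)^k\to0$, and the lemma follows. □

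**Proof of Theorem 2.1.** Lemma 3.3 gives the upper bounds. Lemma 3.4, with $D=[0,1]^d$ and $\epsilon=1/2$, gives $\mathcal R_n\ge cr_n$ in all four regions. Lemma 3.5 supplies the remaining lower bound in (b). □

**Proof of Theorem 2.2.** Part (a) follows from Lemma 3.3 and the Borel–Cantelli lemma.

For (b), take disjoint cubes $D_1,D_2,\dots$, and let $c_i$ be the constant of Lemma 3.4 for $D_i$ and $\epsilon=2^{-i}$. Choose increasing $n_i$, large enough for that lemma, with $c_iA_{n_i}r_{n_i}\ge i$. Draw the conditional laws on the $D_i$ independently from the priors for the sample sizes $n_i$. Let $Y$ be standard normal elsewhere.

By (i), the disjointness of the cubes and $\sum_i|D_i|\le1$, every resulting law lies in $\mathcal P$. Conditioning on the laws outside $D_i$ and applying (ii), we see that

$$A_{n_i}\|\tilde G_{n_i}-G\|_\infty<i$$

has joint probability at most $2^{-i}$. Almost surely this happens only finitely often. By Fubini's theorem, almost every law drawn has the required property. □

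**Proof of Theorem 2.3.** We adapt the optimal recovery argument of Donoho (1994) and the random signs of Korostelev (1993). Fix a small $\epsilon>0$.

*Upper bound.* Put $u=C_*\beta_n$ and $h=(u/L)^{1/s}$, so that $nhu^2\mathcal E_s=2\sigma^2\ell/(2s+1)$. Let $\lambda^2=(1+\epsilon)nhu^2\mathcal E_s$, and define

$$\Gamma(x):=\sup\Big\{f(x):[f]_s\le L,\ \sum_{i=1}^nf(X_i)^2\le\lambda^2\Big\}.$$

We claim that almost surely, for large $n$, $\Gamma\le(1+\epsilon)u$ on $I_n:=[\ell h,1-\ell h]$. Otherwise, along a subsequence, there are $x_n\in I_n$ and functions $\psi_n(z)=f_n(x_n+hz)/f_n(x_n)$ with

$$\psi_n(0)=1,\qquad[\psi_n]_s\le1,\qquad\int\psi_n^2\,d\nu_n\le\mathcal E_s/(1+\epsilon).$$

Here $\nu_n$ puts mass $1/(nh)$ at each $(X_i-x_n)/h$. By Lemma 3.1(a), $\nu_n$ converges vaguely to Lebesgue measure. Each $\psi_n$ is within $|z|^s$ of its Taylor polynomial at zero, so the integral bound keeps these polynomials bounded. The Arzelà–Ascoli theorem then gives an admissible limit $\psi$ with $\int\psi^2<\mathcal E_s$, a contradiction.

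Fix $x\in I_n$, and let $|\cdot|$ denote the Euclidean norm. The concave function

$$y\mapsto\sup\{f(x):[f]_s\le L,\ |(f(X_i))_i-y|\le\lambda\}$$

is finite near $0\in R^n$, so it has a supergradient $w$ there. By symmetry, for every $f$ with $[f]_s\le L$,

$$\Big|f(x)-\sum_iw_if(X_i)\Big|+\lambda|w|\le\Gamma(x).$$

The error of $\check m(x):=\sum_iw_iY_i$ therefore exceeds $\Gamma(x)$ with conditional probability at most $2e^{-\lambda^2/(2\sigma^2)}=o(h)$.

Cut the level-0 intervals into pieces of length $\asymp\epsilon h$. On a piece with midpoint $x\in I_n$, set $m_n=\hat m+\check m(x)-\hat m(x)$. The bound (3.2) uses only $[m]_s$. When it holds, comparison with a Taylor polynomial of $m$ gives $|(\hat m-m)'|\le Cu/h$ on each level-0 interval. Hence, with probability tending to one, $|m_n-m|\le(1+C\epsilon)u$ on all these pieces.

On each of the remaining $O(\ell/\epsilon)$ pieces, use the least squares polynomial for that piece. The largest error there is at most $C\epsilon u+O_P(\sqrt{\log\ell/(\epsilon nh)})=C\epsilon u+o_P(u)$.

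Finally, truncate $m_n$ to the band around $\hat m$ given by (3.2). Uniformly over $\mathcal Q$, its error is then at most $(1+C\epsilon)u$ with probability tending to one, and at most $Cu$ with probability at least $1-n^{-3}$. By (1.2), the risk of its residual empirical cdf is at most $(1+C\epsilon+o(1))Bu$. Now let $\epsilon\to0$ slowly.

*Lower bound.* Put $u=(1-\epsilon)C_*\beta_n$ and $h=(u/L)^{1/s}$. Since $s>1$, we have $u/h\to0$.

An admissible $\psi\in L^2$ has bounded derivatives of all orders less than $s$. Multiplying by a slowly varying cutoff and rescaling shows that compactly supported admissible functions approach the infimum $\mathcal E_s$.

Next, take a centered normal law with variance slightly below $\sigma^2$, and condition it on $\delta\le|y|\le1/\delta$. For small $\delta$, the resulting density $g_0$ has supremum below $B$, variance $\sigma_0^2$ close to $\sigma^2$, and sub-Gaussian parameter below $\sigma$. The last fact follows by comparing the integrals of $\cosh(\lambda y)-1$. We can thus fix a compactly supported admissible $\psi$, and $g_0$, so that

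$$\Lambda:=\frac{nhu^2\int\psi^2}{2\sigma_0^2}\le\frac{(1-\epsilon)\ell}{2s+1}.$$

Take $J\asymp1/h$ interior points $x_j$, spaced by a large fixed multiple of $h$. For independent fair signs $\zeta_j$, put $m(x)=u\sum_j\zeta_j\psi((x-x_j)/h)$. With sufficient spacing, $[m]_s\le L$.

Let $p(x)=4B\sqrt{u/h}$ when $|x-x_j|\le\sqrt{uh}$ for some $j$, and let $p(x)=0$ otherwise. Put $t_j=8ju$, and let $U_j$ be the uniform density on $\{y:||y|-t_j|\le2u\}$. With $x_j$ the nearest point to $x$, give $Y$ the conditional density

$$p(x)U_j(y)+g_0(y)\{1-p(x)+m(x)y/\sigma_0^2\}.$$

Its mean is $m(x)$.

These laws belong to $\mathcal Q$ for large $n$. Indeed, the components $U_j$ contribute error densities bounded by $B$, with disjoint supports inside $[-\delta/2,\delta/2]$. The other component vanishes there and is below $B$ elsewhere. The conditional errors are centered and uniformly bounded, and converge in law to $g_0$ uniformly in $x$. The sub-Gaussian bound follows for large $|\lambda|$ from boundedness. For bounded $\lambda$, it follows from uniform convergence of the second derivative of the cumulant generating function.

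For constants $C_{n,j}$ not depending on the signs, and uniformly in $j$,

$$G(t_j)=C_{n,j}+Bu\zeta_j+o(u)+O\Big(\Big|\int m\Big|\Big),\qquad\int m=o_P(u).$$

Outside an event of vanishing probability, an estimator with error below $(1-\epsilon)Bu$ therefore recovers every sign.

Condition on the covariates. With probability tending to one, the following holds for all $j$: under $\zeta_j=0$, the log likelihood ratio of either sign against $\zeta_j=0$ has mean $-(1+o(1))\Lambda$ and variance $O(\Lambda)$. Any test of the sign gives one of its two answers with probability at least $1/2$ under $\zeta_j=0$. By Chebyshev's inequality and a change of measure, its average error probability is at least $e^{-(1+o(1))\Lambda}\ge J^{-1+\epsilon/2}$.

The $J$ testing problems are conditionally independent. All signs are thus recovered with probability at most $(1-J^{-1+\epsilon/2})^J+o(1)\to0$. The minimax risk is at least $(1-\epsilon-o(1))Bu$, and $\epsilon$ is arbitrary. □

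**Note 3.** For $1<\tau\le2$, (2.6) shows that $k_*$ takes every positive integer value as $\gamma$ decreases to $\gamma_\infty$. For example, let $m$ be Lipschitz on the unit square, so that $\tau=2$. The minimax exponent is

$$\frac\gamma{2\gamma+1}\ \ (\gamma\ge2),\qquad\frac{2\gamma}{3\gamma+4}\ \ \Big(\frac{10}7\le\gamma<2\Big),\qquad\frac{9\gamma}{10\gamma+23}\ \ \Big(\frac{23}{17}\le\gamma<\frac{10}7\Big),\quad\dots$$

The break points accumulate at $5/4$, below which the exponent is $\gamma/4$.

**Note 4.** In region IV, and when $\rho\ge s/d$, we have determined the exponent but not the factor $n^{o(1)}$. The estimators use the parameters of the class, and we make no claim about adaptation.
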